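\documentclass{elsart}
\usepackage{amssymb,amsfonts}
\newcommand{\trace}{\mathop{\rm Tr}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\beas}{\begin{eqnarray*}}
\newcommand{\eeas}{\end{eqnarray*}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}
\title{A Sharp Reverse Determinantal Inequality for the Geometric Mean under Spectral Bounds, with an Application to Tensor Swelling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Audenaert proved that $\det(I+A\#B)\le\det(I+A^{1/2}B^{1/2})$. We show that if $A$ and $B$ are $n\times n$ positive definite matrices with condition numbers at most $\kappa^2$, then
\[
\det(I+A\#B)\ge \det(I+A^{1/2}B^{1/2})^{\theta}\left(2^n\det(AB)^{1/4}\right)^{1-\theta},
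\quad \theta=\frac{\kappa(\kappa+1)^2}{(\kappa^2+1)^2}.
\]
We also show that for any number of covariance matrices with eigenvalues in a common interval $[a^2,\kappa^2a^2]$, $a>0$, and for any weights, the logarithmic swelling of the Procrustes mean is at least $\theta$ times that of the Euclidean root mean. In both results $\theta$ is best possible for every $n\ge2$ and $\kappa>1$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A diffusion tensor image assigns a $3\times3$ covariance matrix to each point of a grid. To resample or smooth the image one takes weighted means of neighbouring matrices, and such a mean can have a larger determinant than all of its inputs. This effect is called swelling, and it is one of the criteria by which interpolation methods are compared \cite{dryden,zhou}.

Let $D_1,\ldots,D_m$ be positive definite matrices with positive square roots $Q_j$, and let $p_1,\ldots,p_m$ be non-negative weights summing to $1$. We measure the \emph{swelling} of a mean $D$ of these matrices by
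\[
\sigma(D)=\log\det D-\sum_{j=1}^m p_j\log\det D_j.
\]
This quantity is zero for the Riemannian and the log-Euclidean mean.

We compare two other means. The \emph{Euclidean root mean} is
\[
D_H=\Big(\sum_j p_jQ_j\Big)^2.
\]
The \emph{Procrustes mean} $D_S$, also known as the Wasserstein mean, is the matrix $D$ that minimises $\sum_jp_j\,d_S(D,D_j)^2$. Here $d_S(D,D_j)$ is the minimum of the Euclidean norm $\|D^{1/2}-VQ_j\|_2$ over unitary $V$. For two matrices with weights $p$ and $1-p$ one has
\[
D_S=|pQ_1+(1-p)U^*Q_2|^2,
\]
where $|X|=(X^*X)^{1/2}$ and $Q_2Q_1=U|Q_2Q_1|$.

Audenaert \cite{aud} proved that $\sigma(D_S)\le\sigma(D_H)$ when $m=2$. He reduced this to the inequality $\det(I+A\#B)\le\det(I+A^{1/2}B^{1/2})$ for the matrix geometric mean $A\#B$. That inequality follows from the log-majorisation
\be
\lambda(A\#B)\prec_{\log}\lambda(A^{1/2}B^{1/2}),\label{eq:forward}
\ee
which goes back to Ando and Hiai \cite{ando} and Araki \cite{araki}. Extensions and complements of the determinantal inequality were given by Lin \cite{lin} and others; see \cite{ghabries} for a recent account. Norms of the two means are compared in \cite{bjl2}.

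Our question is how much of the swelling the Procrustes mean can remove. The closest lower bound that we know of is $(\det D_S)^{1/2n}\ge\sum_jp_j(\det D_j)^{1/2n}$, for $n\times n$ matrices \cite[Theorem 4.2]{alvarez}. For tensors of equal determinant it says only that $\sigma(D_S)\ge0$. There are also reverse inequalities of Golden--Thompson and Ando--Hiai type, involving the Specht ratio or the Kantorovich constant \cite{seo,ghaemi,hsw}. These lose a fixed factor determined by the spectral bounds. Such a factor becomes an additive error in $\sigma$, so it does not control the ratio of the two swellings when the tensors are close to each other.

We find the exact answer for matrices whose eigenvalues lie in a common interval $[a^2,\kappa^2a^2]$, with $a>0$. The Procrustes mean retains at least the fraction $\kappa(\kappa+1)^2/(\kappa^2+1)^2$ of the swelling of the Euclidean root mean, whatever the dimension, the number of matrices and the weights. In dimension two or more no larger fraction is valid. For example, if all eigenvalues of the tensors are within a factor $4$ of each other, the Procrustes mean removes at most $28\%$ of the swelling; for a factor $9$ it removes at most $52\%$. We also obtain a sharp reverse of (\ref{eq:forward}) for matrices of bounded condition number.

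\section{Main Results}

Matrices are complex and $n\times n$, and $\lambda(X)$ is the vector of eigenvalues of $X$ in non-increasing order. For positive vectors so ordered, $y\prec_{\log}x$ means that $\prod_{i\le k}y_i\le\prod_{i\le k}x_i$ for all $k$, with equality for $k=n$. The condition number of $X>0$ is $\lambda_1(X)/\lambda_n(X)$. Throughout the paper we fix $0<a<b$ and put
\[
\kappa=\frac ba,\qquad L=\frac{\kappa^2+1}{\sqrt\kappa\,(\kappa+1)}>1,\qquad
\theta=\frac1{L^2},\qquad \gamma=\frac{L-1}2.
\]

\begin{theorem}\label{th:main}
Let $D_j=Q_j^2$, where $aI\le Q_j\le bI$ for $j=1,\ldots,m$. Then, for any weights, $\sigma(D_S)\ge\theta\,\sigma(D_H)$. Equivalently,
\be
\det D_S\ge(\det D_H)^\theta\,\prod_{j=1}^m(\det D_j)^{(1-\theta)p_j}.\label{eq:main}
\ee
For each $n\ge2$, each $m\ge2$ and each choice of positive weights, $\theta$ cannot be replaced by a larger number, even for real matrices.
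\end{theorem}

For two matrices satisfying these bounds, Theorem \ref{th:main} and Audenaert's theorem together give
\[
\theta\,\sigma(D_H)\le\sigma(D_S)\le\sigma(D_H)
\]
along the entire interpolation path. Since $\theta\sim1/\kappa$ for large $\kappa$, no positive constant works without a restriction on the spectra.

The second theorem concerns two matrices, and it restricts only their condition numbers.

\begin{theorem}\label{th:logmaj}
Let $A,B>0$ have condition numbers at most $\kappa^2$, and let $x=\lambda(A\#B)$. Then
\be
\lambda(A^{1/2}B^{1/2})\prec_{\log}\Big(x_i\,(x_i/x_{n+1-i})^{\gamma}\Big)_{i=1}^n\label{eq:logmaj}
\ee
and
\be
\det(I+A\#B)\ge\det(I+A^{1/2}B^{1/2})^{\theta}\left(2^n\det(AB)^{1/4}\right)^{1-\theta}.\label{eq:det}
\ee
For each $n\ge2$, $\gamma$ cannot be decreased and $\theta$ cannot be increased, even for real matrices.
\end{theorem}

Both proofs join two matrices by a path of congruences and differentiate the square root along it. Section \ref{sec:geomean} describes the paths. The derivative is a Schur multiplier, for which we prove two estimates in Section \ref{sec:schur}. The theorems are proved in Section \ref{sec:proof}.

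\section{Geometric Mean\label{sec:geomean}}

For $A,B>0$ the geometric mean is
\[
A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.
\]
We use three standard facts \cite[Chapter 4]{bhatiapdm}. The mean is monotone in each argument. It is the unique solution $T>0$ of the Riccati equation $TA^{-1}T=B$. For $2\times2$ matrices of determinant $1$,
\be
A\#B=\frac{A+B}{\sqrt{\det(A+B)}}.\label{eq:two}
\ee

The Procrustes mean of positive definite matrices is the unique solution $D>0$ of $D=\sum_jp_j(D^{1/2}D_jD^{1/2})^{1/2}$ \cite{agueh,bjl1}. Thus $X=D_S^{1/2}$ is the unique positive definite solution of
\be
\sum_jp_j\,(X^{-2}\#Q_j^2)=I.\label{eq:bary}
\ee
Suppose that $aI\le Q_j\le bI$ for all $j$. Monotonicity gives $aX^{-1}\le X^{-2}\#Q_j^2\le bX^{-1}$, and averaging yields the known bounds
\be
aI\le D_S^{1/2}\le bI.\label{eq:box}
\ee

Now let $X,Q>0$ be arbitrary and put $T=X^{-2}\#Q^2$, so that $TX^2T=Q^2$. For $0\le t\le1$ consider
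\be
R_t=(T_tX^2T_t)^{1/2},\quad\mbox{where }T_t=(1-t)I+tT\mbox{ or }T_t=T^t.\label{eq:path}
\ee
With either choice, $R_t$ is a smooth path from $R_0=X$ to $R_1=Q$, and $\det(X^{-1}R_t)=\det T_t$.

\begin{lemma}\label{lem:paths}
(i) If $T_t=(1-t)I+tT$, then $R_t^2$ is the Procrustes mean of $X^2$ and $Q^2$ with weights $1-t$ and $t$. In particular, if $X$ and $Q$ lie between $aI$ and $bI$, so does $R_t$.

(ii) If $T_t=T^t$, and $X$ and $Q$ have condition numbers at most $\kappa$, then so does $R_t$.
\end{lemma}
\textit{Proof.}
(i) The Riccati equation shows that $R_t^{-2}\#X^2=T_t^{-1}$ and $R_t^{-2}\#Q^2=TT_t^{-1}$. The weighted sum of these matrices is $I$, so $R_t$ satisfies (\ref{eq:bary}). The bounds follow from (\ref{eq:box}).

(ii) For any vector $v$, the spectral theorem and H\"older's inequality give $\|T^tv\|\le\|v\|^{1-t}\|Tv\|^t$. Hence, in the operator norm,
\[
\|R_t\|=\|T^tX\|\le\|X\|^{1-t}\|TX\|^t=\|X\|^{1-t}\|Q\|^t.
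\]
In the same way $\|R_t^{-1}\|=\|T^{-t}X^{-1}\|\le\|X^{-1}\|^{1-t}\|Q^{-1}\|^t$. Multiplying the two estimates proves the claim.
\qed

By part (i), for $m=2$ with weights $p$ and $1-p$, and with $A=Q_1^{-2}$ and $B=Q_2^2$,
\be
\begin{array}{l}
\det D_S=\det D_1\,\det\big(pI+(1-p)A\#B\big)^2,\\[1mm]
\det D_H=\det D_1\,\det\big(pI+(1-p)A^{1/2}B^{1/2}\big)^2.
\end{array}\label{eq:profiles}
\ee
So (\ref{eq:det}) is inequality (\ref{eq:main}) for two equally weighted matrices, under a weaker hypothesis.

\section{Schur Multipliers\label{sec:schur}}

We write $C\circ Z$ for the entrywise product. By Schur's product theorem, the map $Z\mapsto C\circ Z$ preserves the positive semidefinite order whenever $C\ge0$.

\begin{definition}
For $Q>0$, let $\Psi_Q(K)$ be the unique solution $Y$ of
\[
QY+YQ=Q^2K+KQ^2.
\]
\end{definition}
In an orthonormal basis in which $Q=\diag(q_1,\ldots,q_n)$,
\[
\Psi_Q(K)_{ij}=\psi(q_i,q_j)K_{ij},\qquad \psi(r,s)=\frac{r^2+s^2}{r+s}.
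\]
It follows that
\be
\trace Z\Psi_Q(K)=\trace K\Psi_Q(Z),\quad \trace\Psi_Q(Z)=\trace QZ,\quad\Psi_Q(Q^{-1})=I.\label{eq:rules}
\ee
On either path in (\ref{eq:path}), $T_t$ commutes with its derivative $T_t'$. The matrix $K_t=T_t'T_t^{-1}$ is therefore Hermitian, and $(R_t^2)'=K_tR_t^2+R_t^2K_t$. Hence
\be
R_t'=\Psi_{R_t}(K_t).\label{eq:ode}
\ee

In general $\Psi_Q$ does not preserve positivity: the matrix $[\psi(q_i,q_j)]$ is a Kwong matrix, and is known to have only one positive eigenvalue \cite{sano}. The next lemma is the main step towards Theorem \ref{th:main}. Its proof uses an explicit form of this fact to bound the Cholesky pivots one at a time.

\begin{lemma}\label{lem:key}
Let $aI\le Q\le bI$ and $0<Z\le a^{-1}I$. Then
\[
W=(1-\theta)I+\theta\,\Psi_Q(Z)
\]
is positive definite, and $\det W\ge\det(QZ)^\theta$.
\end{lemma}
\textit{Proof.}
We use induction on $n$. For $n=1$ the claim is the weighted arithmetic-geometric mean inequality $1-\theta+\theta y\ge y^\theta$.

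Let $n>1$. Choose a basis in which $Q=\diag(q_1,\ldots,q_n)$, with largest entry $q=q_n$. Let $E$ be the projector onto the last basis vector. Clearing denominators verifies the identity
\[
\frac{\psi(r,q)\psi(s,q)}q-\psi(r,s)
=\frac{q-r}{q+r}\cdot\frac{q-s}{q+s}\left(q+\frac{rs}q+\frac{2rs}{r+s}\right).
\]
Let $C_{ij}$ be the value of this expression at $r=q_i$, $s=q_j$. The Cauchy matrix $[1/(q_i+q_j)]$ is positive semidefinite, so the right-hand side shows that $C\ge0$. With $G=\diag(\psi(q_i,q)/\sqrt q)$, the left-hand side shows that
\be
\Psi_Q(Y)=GYG-C\circ Y\label{eq:split}
\ee
for every $Y$.

The diagonal entries of $C$ are
\[
C_{ii}=q\,\rho(q_i/q),\qquad\rho(u)=\frac{(1-u)(1-u^3)}{(1+u)^2}.
\]
The function $\rho$ decreases on $[0,1]$, and $\rho(1)=0$. Thus $C_{nn}=0$ and, for all $i$,
\[
C_{ii}\le b\,\rho(1/\kappa)=a\,\frac{(\kappa-1)(\kappa^3-1)}{\kappa(\kappa+1)^2}=a\,\frac{1-\theta}\theta.
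\]
For any $Y$ with $0\le Y\le a^{-1}I$, (\ref{eq:split}) and Schur's product theorem now give
\be
\theta\,\Psi_Q(Y)\ge-\theta\,C\circ Y\ge-\frac\theta a\,C\circ I\ge-(1-\theta)(I-E).\label{eq:lower}
\ee

Let $\hat Q$, $\hat Z$ and $\hat W$ be the leading principal submatrices of order $n-1$, and put $z=\det Z/\det\hat Z$. This number is the Schur complement of $\hat Z$ in $Z$, so $Y=Z-zE$ satisfies $0\le Y\le a^{-1}I$. Since $\Psi_Q(E)=qE$, inequality (\ref{eq:lower}) yields
\be
W=(1-\theta)I+\theta\,\Psi_Q(Y)+\theta qzE\ge(1-\theta+\theta qz)E.\label{eq:pivot}
\ee
We have $\hat W=(1-\theta)I+\theta\,\Psi_{\hat Q}(\hat Z)$. By induction, $\hat W>0$ and $\det\hat W\ge\det(\hat Q\hat Z)^\theta$. By (\ref{eq:pivot}), the Schur complement of $\hat W$ in $W$ is at least $1-\theta+\theta qz\ge(qz)^\theta>0$. Therefore $W>0$ and
\[
\det W\ge(qz)^\theta\det(\hat Q\hat Z)^\theta=\det(QZ)^\theta.
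\]
\qed

For Theorem \ref{th:logmaj} we write the multiplier as a combination of unitary conjugations. This is a familiar technique for norm inequalities, and the signs of the coefficients come from the classical convexity argument behind P\'olya's criterion; see \cite[Chapter 5]{bhatiapdm}. For Hermitian $K$ let $s_k(K)=\sum_{i\le k}\lambda_i(K)$. By Ky Fan's maximum principle \cite{bhatia}, $s_k$ is subadditive. It is also positively homogeneous and invariant under unitary conjugation.

\begin{lemma}\label{lem:fourier}
Let $Q>0$ have condition number at most $\kappa$, and let $K$ be Hermitian. Then, for $k=1,\ldots,n$,
\[
s_k\big(Q^{-1/2}\Psi_Q(K)Q^{-1/2}\big)\le(1+\gamma)s_k(K)+\gamma\,s_k(-K).
\]
\end{lemma}
\textit{Proof.}
Put $M=Q^{-1/2}\Psi_Q(K)Q^{-1/2}$ and $h=\log\kappa$. In an eigenbasis of $Q$ we have $M_{ij}=f(\log q_i-\log q_j)K_{ij}$, where
\[
f(u)=\frac{\cosh u}{\cosh(u/2)}=2\cosh(u/2)-\frac1{\cosh(u/2)}.
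\]
The arguments of $f$ lie in $[-h,h]$. The function $f$ is even, with $f(0)=1$ and $f(h)=L$. It is convex, because $4f''(u)=2c-c^{-1}+2c^{-3}>0$ for $c=\cosh(u/2)$.

Let $\omega_l=l\pi/h$, and write the Fourier series of $f$ on $[-h,h]$ as
\[
f(u)=\sum_{l\in\mathbb Z}(-1)^lc_l\,\exp({\rm i}\omega_lu).
\]
Clearly $c_0>0$. For $l\ne0$, two integrations by parts give
\beas
c_l&=&\frac1{2h}\int_0^{2h}f(v-h)\cos(\omega_lv)\,dv\\
&=&\frac1{2h\omega_l^2}\int_0^{2h}f''(v-h)\big(1-\cos(\omega_lv)\big)\,dv\;\ge\;0.
\eeas
Thus $c_l=O(l^{-2})$. As $f(-h)=f(h)$, the series converges to $f$ on the closed interval. Evaluating it at $h$ and at $0$ gives $\sum c_l=L$ and $\sum(-1)^lc_l=1$. So the $c_l$ with even index sum to $1+\gamma$, and those with odd index sum to $\gamma$.

With the unitary matrices $V_l=Q^{{\rm i}\omega_l}$ we obtain
\[
M=\sum_{l\ {\rm even}}c_l\,V_lKV_l^*+\sum_{l\ {\rm odd}}c_l\,V_l(-K)V_l^*.
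\]
Applying $s_k$ finishes the proof.
\qed

\section{Proofs of the theorems\label{sec:proof}}

We first prove a reverse trace inequality for the geometric mean. For a matrix $Y$ with positive eigenvalues, such as a product of two positive definite matrices, Stein's loss is
\[
\ell(Y)=\trace Y-n-\log\det Y.
\]
It is non-negative, since $y-1-\log y\ge0$ for $y>0$. From (\ref{eq:forward}) one gets $\ell(A\#B)\le\ell(A^{1/2}B^{1/2})$.

\begin{theorem}\label{th:stein}
Let $A,B>0$, with $A^{-1}$ and $B$ both between $a^2I$ and $b^2I$. Then
\[
\ell(A\#B)\ge\theta\,\ell(A^{1/2}B^{1/2}).
\]
\end{theorem}
\textit{Proof.}
Put $X=A^{-1/2}$, $Q=B^{1/2}$ and $T=A\#B$, and take the path (\ref{eq:path}) with $T_t=(1-t)I+tT$. Define
\beas
F(t)&=&\ell(T_t)-\theta\,\ell(X^{-1}R_t)\\
&=&\trace T_t-\theta\trace X^{-1}R_t-(1-\theta)(n+\log\det T_t).
\eeas
We must show that $F(1)\ge0$.

Let $W_t=(1-\theta)I+\theta\,\Psi_{R_t}(X^{-1})$. We have $X^{-1}\le a^{-1}I$ and, by Lemma \ref{lem:paths}(i), $aI\le R_t\le bI$. Lemma \ref{lem:key} therefore gives
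\be
W_t>0,\qquad\det W_t\ge\det(R_tX^{-1})^\theta=(\det T_t)^\theta.\label{eq:Wt}
\ee
By (\ref{eq:ode}) and (\ref{eq:rules}),
\[
F'(t)=\trace(T-I)-\trace K_tW_t.
\]
Since $K_0=T-I$ and $W_0=I$, we have $F'(0)=0$. Also $F(0)=0$.

Next, $tK_t=I-T_t^{-1}$ and $\trace W_t=(1-\theta)n+\theta\trace X^{-1}R_t$. Hence
\beas
tF'(t)&=&\trace T_t-n-\trace W_t+\trace T_t^{-1}W_t,\\
F(t)&=&\trace T_t-\trace W_t-(1-\theta)\log\det T_t.
\eeas
Subtracting, and using (\ref{eq:Wt}), we find
\[
tF'(t)-F(t)=\ell(T_t^{-1}W_t)+\log\det W_t-\theta\log\det T_t\ge0.
\]
So $F(t)/t$ is non-decreasing on $(0,1]$. Its limit at $0$ is $F'(0)=0$, whence $F(1)\ge0$.
\qed

\textit{Proof of inequality (\ref{eq:main}).}\\
Let $X=D_S^{1/2}$, $H=D_H^{1/2}=\sum_jp_jQ_j$ and $T_j=X^{-2}\#Q_j^2$. By (\ref{eq:box}), Theorem \ref{th:stein} applies to $A=X^{-2}$ and $B=Q_j^2$. Thus
\[
\sum_jp_j\,\ell(T_j)\ge\theta\sum_jp_j\,\ell(X^{-1}Q_j).
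\]
From (\ref{eq:bary}) and $\det T_j=\det Q_j/\det X$, the left-hand side equals
\[
\log\det X-\sum_jp_j\log\det Q_j=\sigma(D_S)/2.
\]
For the right-hand side we use the following instance of the centroid identity for Bregman divergences \cite{banerjee}:
\beas
\sum_jp_j\,\ell(X^{-1}Q_j)&=&\trace X^{-1}H-n+\log\det X-\sum_jp_j\log\det Q_j\\
&=&\ell(X^{-1}H)+\sigma(D_H)/2.
\eeas
As $\ell(X^{-1}H)\ge0$, we conclude that $\sigma(D_S)\ge\theta\,\sigma(D_H)$.
\qed

\textit{Proof of (\ref{eq:logmaj}) and (\ref{eq:det}).}\\
Put $X=A^{-1/2}$, $Q=B^{1/2}$ and $T=A\#B$, and now take the path (\ref{eq:path}) with $T_t=T^t$. Then $K_t=\log T$. Fix $k$, and define
\[
\Lambda(t)=\sum_{i\le k}\log\lambda_i(X^{-1}R_t),\qquad
\mu=\sum_{i\le k}\big((1+\gamma)\log x_i-\gamma\log x_{n+1-i}\big).
\]
By (\ref{eq:ode}), Lemma \ref{lem:paths}(ii) and Lemma \ref{lem:fourier}, the matrix $M_t=R_t^{-1/2}R_t'R_t^{-1/2}$ satisfies $s_k(M_t)\le\mu$.

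The eigenvalues of $X^{-1}R_t$ are the squared singular values of $X^{-1/2}R_t^{1/2}$. By Horn's inequality, the product of the $k$ largest singular values is submultiplicative \cite{bhatia}. We apply this to
\[
X^{-1/2}R_{t+\epsilon}^{1/2}=(X^{-1/2}R_t^{1/2})(R_t^{-1/2}R_{t+\epsilon}^{1/2}).
\]
Since $R_t^{-1/2}R_{t+\epsilon}R_t^{-1/2}=I+\epsilon M_t+O(\epsilon^2)$ uniformly in $t$, we get, for $\epsilon>0$,
\[
\Lambda(t+\epsilon)-\Lambda(t)\le\sum_{i\le k}\log\lambda_i(R_t^{-1/2}R_{t+\epsilon}R_t^{-1/2})\le\epsilon\mu+O(\epsilon^2).
\]
Sum over a uniform partition of $[0,1]$ and let $\epsilon\to0$. As $\Lambda(0)=0$, this gives $\Lambda(1)\le\mu$. For $k=n$ both sides equal $\log\det T$. The vector on the right of (\ref{eq:logmaj}) is non-increasing, so (\ref{eq:logmaj}) is proved.

To deduce (\ref{eq:det}), put $\xi_i=\log x_i$, $\eta_i=\log\lambda_i(A^{1/2}B^{1/2})$ and $\chi(u)=\log\cosh(u/2)$. The function $\chi$ is even and convex. Integrating $\tanh(Lv)\le L\tanh v$, which holds for $v\ge0$, shows that $\chi(Lu)\le L^2\chi(u)$. Moreover, $(1+\gamma)\xi_i-\gamma\xi_{n+1-i}$ is a convex combination of $L\xi_i$ and $-L\xi_{n+1-i}$, with weights $(1+\gamma)/L$ and $\gamma/L$. Hence, by (\ref{eq:logmaj}),
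\[
\sum_i\chi(\eta_i)\le\sum_i\chi\big((1+\gamma)\xi_i-\gamma\xi_{n+1-i}\big)
\le\sum_i\chi(L\xi_i)\le L^2\sum_i\chi(\xi_i).
\]
Now $\log(1+\exp u)=\log2+u/2+\chi(u)$ and $\sum_i\xi_i=\sum_i\eta_i=\frac12\log\det(AB)$. With these substitutions, $\sum_i\chi(\xi_i)\ge\theta\sum_i\chi(\eta_i)$ becomes (\ref{eq:det}).
\qed

\textit{Proof that the constants are best possible.}\\
We use a $2\times2$ matrix and a small rotation of it, which is a standard test pair for inequalities between means; see for instance \cite{hiai}. After scaling we may assume that $ab=1$. Let $Q_1=\diag(a,b)$ and $Q_2=VQ_1V^*$, where $V$ is the real rotation through an angle $\phi$, and put $s=\sin^2\phi>0$. The matrices $A=Q_1^{-2}$ and $B=Q_2^2$ have determinant $1$ and condition number $\kappa^2$. Direct calculation gives
\[
\trace A^{1/2}B^{1/2}=2+\frac{(\kappa-1)^2}\kappa\,s.
\]
Also $\trace(A+B)=2(\kappa+\kappa^{-1})$ and $\det(A+B)=(\kappa+\kappa^{-1})^2-(\kappa-\kappa^{-1})^2s$. By (\ref{eq:two}),
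\[
\trace A\#B=\frac2{\sqrt{1-\tau^2s}}=2+\tau^2s+O(s^2),\qquad\tau=\frac{\kappa^2-1}{\kappa^2+1}.
\]
Therefore
\be
\lim_{s\to0}\frac{\trace A\#B-2}{\trace A^{1/2}B^{1/2}-2}=\frac{\kappa\tau^2}{(\kappa-1)^2}=\theta.\label{eq:limit}
\ee

A $2\times2$ matrix $Y$ of determinant $1$ satisfies
\[
\det(pI+(1-p)Y)=1+p(1-p)(\trace Y-2).
\]
For each $0<p<1$, (\ref{eq:profiles}) and (\ref{eq:limit}) thus show that $\sigma(D_H)>0$ and that $\sigma(D_S)/\sigma(D_H)\to\theta$ as $s\to0$. So $\theta$ cannot be increased in (\ref{eq:main}). Taking $p=1/2$ shows the same for (\ref{eq:det}).

Write the eigenvalues of $A\#B$ as $\exp(\pm\xi)$ and those of $A^{1/2}B^{1/2}$ as $\exp(\pm\eta)$, with $\xi,\eta>0$. Both $\xi$ and $\eta$ tend to $0$ with $s$, so (\ref{eq:limit}) gives $\eta/\xi\to L$. If (\ref{eq:logmaj}) holds with an exponent $\gamma'$, then $\eta\le(1+2\gamma')\xi$. It follows that $\gamma'\ge\gamma$.

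For $n>2$, append the block $aI_{n-2}$ to both $Q_1$ and $Q_2$. This changes neither the swellings nor the extreme eigenvalues of $A\#B$ and $A^{1/2}B^{1/2}$. For $m>2$, take $Q_3=\cdots=Q_m=Q_2$ and $p=p_1$. This completes the proofs of Theorems \ref{th:main} and \ref{th:logmaj}.
\qed

\begin{thebibliography}{99}
\bibitem{agueh} M.~Agueh and G.~Carlier, Barycenters in the Wasserstein space, SIAM J.\ Math.\ Anal.\ 43 (2011) 904--924.
\bibitem{alvarez} P.C.~\'Alvarez-Esteban, E.~del Barrio, J.A.~Cuesta-Albertos and C.~Matr\'an, A fixed-point approach to barycenters in Wasserstein space, J.\ Math.\ Anal.\ Appl.\ 441 (2016) 744--762.
\bibitem{ando} T.~Ando and F.~Hiai, Log majorization and complementary Golden--Thompson type inequalities, Linear Algebra Appl.\ 197/198 (1994) 113--131.
\bibitem{araki} H.~Araki, On an inequality of Lieb and Thirring, Lett.\ Math.\ Phys.\ 19 (1990) 167--170.
\bibitem{aud} K.M.R.~Audenaert, A determinantal inequality for the geometric mean with an application in diffusion tensor imaging, arXiv:1502.06902.
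\bibitem{banerjee} A.~Banerjee, S.~Merugu, I.S.~Dhillon and J.~Ghosh, Clustering with Bregman divergences, J.\ Mach.\ Learn.\ Res.\ 6 (2005) 1705--1749.
\bibitem{bhatia} R.~Bhatia, \textit{Matrix Analysis}, Springer, 1997.
\bibitem{bhatiapdm} R.~Bhatia, \textit{Positive Definite Matrices}, Princeton University Press, 2007.
\bibitem{bjl1} R.~Bhatia, T.~Jain and Y.~Lim, On the Bures--Wasserstein distance between positive definite matrices, arXiv:1712.01504.
\bibitem{bjl2} R.~Bhatia, T.~Jain and Y.~Lim, Inequalities for the Wasserstein mean of positive definite matrices, arXiv:1803.03357.
\bibitem{sano} R.~Bhatia and T.~Sano, Loewner matrices and operator convexity, Math.\ Ann.\ 344 (2009) 703--716.
\bibitem{dryden} I.L.~Dryden, A.~Koloydenko and D.~Zhou, Non-Euclidean statistics for covariance matrices, with applications to diffusion tensor imaging, Ann.\ Appl.\ Stat.\ 3 (2009) 1102--1123.
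\bibitem{ghabries} M.M.~Ghabries, A log-majorization inequality for normal matrices with applications to determinantal inequalities and geometric means, arXiv:2607.21163.
\bibitem{ghaemi} M.B.~Ghaemi, V.~Kaleibary and S.~Furuichi, On reverses of the Golden--Thompson type inequalities, arXiv:1708.05951.
\bibitem{hiai} F.~Hiai, Log-majorizations between quasi-geometric type means for matrices, arXiv:2510.04691.
\bibitem{hsw} F.~Hiai, Y.~Seo and S.~Wada, Ando--Hiai type inequalities for multivariate operator means, arXiv:1804.01881.
\bibitem{lin} M.~Lin, On a determinantal inequality arising from diffusion tensor imaging, arXiv:1604.04141.
\bibitem{seo} Y.~Seo, Reverses of the Golden--Thompson type inequalities due to Ando--Hiai--Petz, Banach J.\ Math.\ Anal.\ 2 (2008) 140--149.
\bibitem{zhou} D.~Zhou, I.L.~Dryden, A.A.~Koloydenko, K.M.R.~Audenaert and L.~Bai, Regularisation, interpolation and visualisation of diffusion tensor images using non-Euclidean statistics, J.\ Appl.\ Stat.\ 43 (2016) 943--978.
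\end{thebibliography}

\end{document}
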